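# Approximating the Best Upper Bound for a Hölder Function: Optimal Exponents on Balls and Hyperrectangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ satisfy a Euclidean Hölder condition, with known constant and known exponent $1/\alpha<1$, on a compact subset of $\mathbb R^n$, where $n$ is fixed. Let $U_N$ be the smallest upper bound on $\max f$ that $N$ ideally placed evaluations can prove. We give a deterministic algorithm which, for every $N$, proves the bound $U_N+\varepsilon$ with $O(N\varepsilon^{\gamma-\alpha n})$ evaluations, where $\gamma=\frac n2+\frac1{2n}$. On a hyperrectangle with $n\ge2$, the exponent improves to $\gamma=\frac n2+\frac1{2n-2}$, at the cost of a factor $\ln^2(1/\varepsilon)$. In the worst case over $f$ and $N$, the first exponent is optimal on balls and the second on hyperrectangles, even for randomized algorithms that know $\max f$. On hyperrectangles with $n\ge3$, Piyavskii's algorithm and that of Gourdin, Jaumard and Ellaia miss the optimal exponent. The results concern the upper bound, not the search for a nearly optimal point.

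**Key words:** Global optimization, Hölder functions, best possible algorithm, branch-and-bound, coverings by balls.

## 1. Introduction

Suppose that we wish to bound from above the maximum $f^*$ of a function $f$ on a compact set $X\subset\mathbb R^n$, knowing only that

$$|f(x)-f(y)|\le L\|x-y\|^{1/\alpha}\qquad(x,y\in X).\tag{1}$$

Here $L>0$ and $\alpha>1$ are given and the norm is Euclidean. Evaluating $f$ on a finite set $P\subset X$ proves that $f^*\le U(P)$, where

$$U(P)=\max_{x\in X}\ \min_{p\in P}\ \{f(p)+L\|x-p\|^{1/\alpha}\}.$$

No smaller bound follows, since the inner minimum satisfies (1) and agrees with $f$ on $P$. Let $U_N$ be the minimum of $U(P)$ over sets of at most $N$ points, and let $N_{best}(\varepsilon)$ be the least $N$ with $U_N\le f^*+\varepsilon$. This is the cost of a *best possible algorithm*, which sees $f$ before choosing its points. How close can an actual algorithm come to it?

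For univariate Lipschitz functions the answer is classical. Hansen, Jaumard and Lu [9] showed that Piyavskii's algorithm [11] brings its upper bound within $\varepsilon$ of $f^*$ in at most $2N_{best}+1$ iterations. Gourdin, Jaumard and Ellaia [8] introduced algorithms $HOL^1$ and $HOL^n$ for Hölder functions. They observed a ratio near 1.4 on univariate test problems, and made no such comparison in several variables, where a best upper-bounding function is hard to construct.

For multivariate Lipschitz functions, Bouttier *et al.* [5] analysed Piyavskii's algorithm. Bachoc, Cesari and Gerchinovitz [4] proved that branch-and-bound is nearly best possible when $L$ exceeds the true constant by a fixed margin. Zhao [13] removed a logarithmic factor from their lower bound and found its worst-case dependence on the margin. These comparisons degenerate as the margin vanishes, and they do not say how well a single algorithm can do on the whole class.

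We answer this question for Hölder functions in every dimension, with no margin on $L$. Consider the least factor $K$ such that some algorithm reaches $U(P)\le U_N+\varepsilon$ within $KN$ evaluations, for all $f$ and $N$. Theorems 1–3 give its order as $\varepsilon\to0$:

| Feasible set | Order of the optimal factor |
|---|---|
| any compact set | at most $\varepsilon^{\frac n2+\frac1{2n}-\alpha n}$ |
| ball, $n\ge1$ | exactly $\varepsilon^{\frac n2+\frac1{2n}-\alpha n}$ |
| hyperrectangle, $n\ge2$ | $\varepsilon^{\frac n2+\frac1{2n-2}-\alpha n}$, up to a factor $\ln^2(1/\varepsilon)$ |

The same orders hold for reaching $f^*+\varepsilon$ when the cost is compared with $N_{best}(\varepsilon/2)$. On hyperrectangles with $n\ge3$, the factors of $HOL^n$ and of Piyavskii's algorithm are at least of order $\varepsilon^{n/2-\alpha n}$, so neither is optimal.

Our algorithm adds a *probing step* to branch-and-bound. It evaluates $f$ at selected points, possibly in regions already fathomed, because one low value there can eliminate many distant subproblems. The main task is to show that few points deserve to be probed. We deduce this from Agmon's weighted energy identity [2], a tool from the theory of elliptic equations. The resulting inequality concerns points with many almost nearest neighbours in a given set. Different quantitative bounds on the medial axis are due to Mérigot [10] and to David and Hook [6], and a related trade-off between primal and dual volumes is used for polytope approximation by Arya, da Fonseca and Mount [3].

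Only function evaluations are counted. The additive slack $\varepsilon$ is part of the problem, and the cost of finding a good incumbent is not included.

Section 2 describes the algorithm. It is analysed on compact sets in Section 3 and on hyperrectangles in Section 4. Section 5 contains the lower bounds. One geometric estimate is proved in the appendix.

## 2. A Branch-and-Bound Framework with Probing

### 2.1. Notation

Put $\beta=1/\alpha$. Rescaling $x$ and $f$ changes $\varepsilon$ by a constant factor. We therefore take $L=1$ and, in Sections 2–4, $\operatorname{diam}X\le1$. Hyperrectangles have non-empty interior.

We write $B(c,r)$ for a closed ball and $|E|$ for Lebesgue outer measure. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $n$, $\alpha$ and $X$.

As in Evtushenko's covering method [7], $U(P)\le\lambda$ holds if and only if the balls $B(p,(\lambda-f(p))^\alpha)$, for $p\in P$ with $f(p)\le\lambda$, cover $X$. Since $t\mapsto t^\alpha$ is superadditive,

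$$a\ge0,\quad a+\|p-c\|^\beta\le b\quad\Longrightarrow\quad B(p,a^\alpha)\subset B(c,b^\alpha).\tag{2}$$

We also use the *shell bound*: a set of diameter $O(t)$ inside a spherical shell of thickness $O(h)$ has volume $O(ht^{n-1})$, whatever the radius of the shell.

For a compact set $Z$, the *contact set* of a point $c$ at width $h$ is

$$S(c,h)=\{z\in Z:\ \|z-c\|\le\operatorname{dist}(c,Z)+h\}.$$

The triangle inequality gives

$$S(c,h)\subset S(c',h+2\|c-c'\|).\tag{3}$$

### 2.2. Rules and tests

The procedure $TEST(\lambda,\varepsilon)$ tries to prove the bound $\lambda+\varepsilon$. It has two parameter settings:

| | $s_*$ | $v_*$ | $\mu$ |
|---|---|---|---|
| (I) compact set | $\varepsilon^{(n-1)/(2n)}$ | $\varepsilon s_*^{n-1}$ | $n$ |
| (II) hyperrectangle, $n\ge2$ | $\varepsilon^{(n-2)/(2n-2)}$ | $\varepsilon^{3/2}s_*^{n-2}\ln^2(1/\varepsilon)$ | $n-\frac12$ |

Put $K(\varepsilon)=v_*\varepsilon^{-\alpha n}$. In both settings,

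$$\varepsilon^{n+1}\le s_*^2v_*^2,\qquad n-1<\mu<\alpha n.\tag{4}$$

Step $k$ works with closed cubes of diameter $2^{-k}$, taken from nested grids, and with the numbers

$$\eta_k=2^{-k/\alpha},\qquad h_k=(1+\alpha2^{\alpha-1})\eta_k,\qquad s_k=s_*\frac{\eta_k}{\varepsilon},\qquad v_k=v_*\Big(\frac{\eta_k}{\varepsilon}\Big)^{\mu}.$$

Fix $k_0$ so that $h_{k_0}\le1/2$. In setting (II), require also that $4h_{k_0}$ be at most the shortest edge of $X$.

If $\eta_k>\varepsilon$, then $s_k\ge\varepsilon^{-1/(2n)}\sqrt{\eta_k}$. We can thus fix a small $\varepsilon_0<\eta_{k_0}$ such that $s_k\ge200\sqrt{h_k}$ whenever $\varepsilon\le\varepsilon_0$ and $\eta_k>\varepsilon$. The procedure is only called with $\varepsilon\le\varepsilon_0$.

It stops with failure if it observes a value larger than $\lambda$. To *fathom* means to delete every cube $Q$ for which $Q\cap X$ is covered by the balls $B(p,(\lambda+\varepsilon-f(p))^\alpha)$ of the evaluated points. The procedure stops with success when its list of cubes is empty.

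**Initialization.** Choose a maximal $(\varepsilon/2)^\alpha$-separated set $\mathcal N\subset X$. Let $\mathcal L$ be the list of grid cubes of diameter $2^{-k_0}$ that meet $X$.

**Step $k=k_0,k_0+1,\dots$**

1. *Evaluation rule.* Evaluate $f$ at a point $x_Q\in Q\cap X$ for each $Q\in\mathcal L$. Fathom. Let $Z$ be the union of the remaining cubes.
2. *Probing rule.* Evaluate $f$ at each $p\in\mathcal N$ whose contact set in $Z$ satisfies
$$|S(p,6h_k)|>v_k\quad\text{and}\quad\operatorname{diam}S(p,6h_k)>s_k.$$
Fathom.
3. *Branching rule.* Split each remaining cube into $2^n$ cubes and keep those that meet $X$.

Success implies $U(P)\le\lambda+\varepsilon$. A cube that survives the evaluation rule satisfies

$$0\le\lambda-f(x_Q)<\eta_k-\varepsilon.\tag{5}$$

The procedure therefore ends, at the latest, in the first step with $\eta_k\le\varepsilon$.

## 3. Compact Feasible Sets

### 3.1. An inequality for contact sets

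The following estimate limits the number of probes. No regularity of $Z$ is needed.

**PROPOSITION 1.** *Let $Z\subset\mathbb R^n$ be compact, $0<h\le4$ and $s\ge24h$. Let $A$ be the set of points $c$ with $\operatorname{dist}(c,Z)\le2$ and $\operatorname{diam}S(c,h)\ge s$. Then*

$$\int_A|S(c,h)|^2\,dc\le C_n\,\frac{h^{n+1}}{s^2}\,|Z|.$$

*Proof.* Put $\kappa=1/h$. The fundamental solution of $-\Delta+\kappa^2$ is the radial function

$$\Gamma(r)=(2\pi)^{-n/2}(\kappa/r)^{n/2-1}\mathsf K_{n/2-1}(\kappa r),$$

where $\mathsf K$ is the modified Bessel function. It is positive and decreasing, and its integral over $\mathbb R^n$ is $\kappa^{-2}$. Since $\mathsf K_\nu(t)\sim\sqrt{\pi/(2t)}\,e^{-t}$ as $t\to\infty$ [1, 9.7.2],

$$\Gamma(r)\gtrsim\kappa^{(n-3)/2}e^{-\kappa r}\qquad(h\le r\le6).\tag{6}$$

Tile $\mathbb R^n$ by cubes of diameter $s/16$. Fix a cube $Q$ and let $A_Q$ be the set of $c\in A$ whose contact set meets $Q$. Suppose $A_Q\ne\emptyset$, and put

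$$E=Z\cap Q,\qquad Y=\{y\in Z:\operatorname{dist}(y,Q)\ge s/3\}.$$

For $c\in A_Q$, the set $S(c,h)$ meets $Y$, because it meets $Q$ and has diameter at least $s$. Define

$$u(x)=\int_E\Gamma(\|x-z\|)\,dz,\qquad\phi=\kappa\min\{\operatorname{dist}(\cdot,E),\ \operatorname{dist}(\cdot,Y)-2h,\ 3\},\qquad w=e^\phi u.$$

We have $u\in H^1(\mathbb R^n)$, $0\le u\le\kappa^{-2}$ and $(-\Delta+\kappa^2)u=\mathbf 1_E$. The function $\phi$ is bounded, $\kappa$-Lipschitz, and non-positive on $E$. Testing the equation against $e^{2\phi}u$ gives Agmon's identity

$$\int\|\nabla w\|^2+\int(\kappa^2-\|\nabla\phi\|^2)w^2=\int_Ee^{2\phi}u.$$

Hence

$$\int\|\nabla w\|^2\le\kappa^{-2}|E|.\tag{7}$$

We now bound $\|\nabla w\|$ from below on $A_Q$. Let $c\in A_Q$ and $d=\operatorname{dist}(c,Z)$. Since $s\le2(d+h)$, we have $d>0$. Moreover,

$$d\le\operatorname{dist}(c,Y)\le d+h,$$

so near $c$ the minimum defining $\phi$ is attained by its second term.

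Write $e_z=(c-z)/\|c-z\|$. For almost every $c\in A_Q$ we then have $\nabla\phi(c)=\kappa e_y$, where $y$ is a point of $Y$ nearest to $c$. Pick $z_0\in S(c,h)\cap Q$ and put $\xi=e_y-e_{z_0}$. From

$$s/3\le\|y-z_0\|\le d\|\xi\|+2h$$

we get $\|\xi\|\ge s/(4d)$. For every $z\in E$,

$$\|e_z-e_{z_0}\|\le2\|z-z_0\|/d\le\|\xi\|/2.$$

As $\langle e_y,\xi\rangle=-\langle e_{z_0},\xi\rangle=\|\xi\|^2/2$, it follows that $\langle e_z,\xi\rangle\le0$ on $E$. Since $\Gamma'\le0$, this yields $\langle\nabla u(c),\xi\rangle\ge0$. Therefore

$$\langle\nabla w(c),\xi\rangle\ge\kappa w(c)\|\xi\|^2/2,\qquad\text{and so}\qquad\|\nabla w(c)\|\ge\kappa s\,w(c)/16.$$

By (6),

$$w(c)\ge e^{\kappa d-2}\,\Gamma(d+h)\,|S(c,h)\cap Q|\gtrsim\kappa^{(n-3)/2}|S(c,h)\cap Q|.$$

Inserting these two bounds in (7) gives

$$\int_A|S(c,h)\cap Q|^2\,dc\lesssim h^{n+1}s^{-2}|Z\cap Q|.$$

A contact set of diameter less than $2s$ meets $O(1)$ cubes. The Cauchy–Schwarz inequality and summation over $Q$ thus prove the required estimate on the part of $A$ where $\operatorname{diam}S(c,h)<2s$. Apply this with $s,2s,4s,\dots$ and add the results. ∎

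### 3.2. Number of function evaluations

**PROPOSITION 2.** *In setting (I), if $U_N\le\lambda$, then $TEST(\lambda,\varepsilon)$ succeeds after at most $C_*NK(\varepsilon)$ evaluations, for a constant $C_*$.*

*Proof.* Put $g=\lambda-f\ge0$. The procedure cannot fail, so we only need to count evaluations. There are points $c_1,\dots,c_N\in X$ whose balls $B_j=B(c_j,r_j)$, with $r_j=g(c_j)^\alpha$, cover $X$.

Choose $p_j\in\mathcal N$ with $\|p_j-c_j\|^\beta\le\varepsilon/2$. Then $g(c_j)+\|p_j-c_j\|^\beta\le g(p_j)+\varepsilon$. By (2), the ball obtained by evaluating $p_j$ contains $B_j$.

Consider a step $k$ with $Z\neq\emptyset$, and omit the index $k$. By (1) and (5), every cube $Q$ of $Z$ satisfies

$$r_j\le(\|c_j-x_Q\|^\beta+\eta)^\alpha\le\|c_j-x_Q\|+\alpha2^{\alpha-1}\eta.\tag{8}$$

As $\operatorname{diam}Q\le\eta$, we obtain

$$\|z-c_j\|\ge r_j-h\qquad(z\in Z).\tag{9}$$

Put $S_j=Z\cap B(c_j,r_j+3h)$. By (9) and (3),

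$$S_j\subset S(c_j,4h)\subset S(p_j,6h).$$

A cube that survives the probing rule contains an uncovered point of $X$. This point lies in some $B_j$ for which $p_j$ was not probed. The cube is then contained in $S_j$, and either $|S_j|\le v$ or $\operatorname{diam}S_j\le s$.

In setting (I) we have $v=\eta s^{n-1}$, so (9) and the shell bound give

$$\Big|\bigcup_{j:\ \operatorname{diam}S_j\le s}S_j\Big|\lesssim Nv.\tag{10}$$

The cubes surviving step $k$ thus have total volume $O(Nv_k)$.

This has two consequences. First, the evaluation rule of step $k+1$ costs $O(Nv_k\eta_k^{-\alpha n})$; that of step $k_0$ costs $O(1)$. Second, $|Z|\lesssim Nv_k$ at every step, because $v_{k-1}\asymp v_k$ and $v_{k_0}\gtrsim1$.

Now count the probes. The balls of radius $\frac13(\varepsilon/2)^\alpha$ around the probed points are disjoint. By (3), each point $c$ of these balls has $|S(c,8h)|>v$ and $\operatorname{diam}S(c,8h)>s$, and it lies within distance 2 of $Z$. Proposition 1, at width $8h$, bounds the number of probes by a constant times

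$$\varepsilon^{-\alpha n}\,\frac{\eta^{n+1}|Z|}{s^2v^2}\lesssim N\varepsilon^{-\alpha n}\,\frac{\eta^{n+1}}{s^2v}.$$

By the first inequality in (4), the total cost is at most a constant times

$$NK(\varepsilon)\sum_{k:\ \eta_k>\varepsilon}\Big[(\eta_k/\varepsilon)^{\mu-\alpha n}+(\eta_k/\varepsilon)^{n-1-\mu}\Big].$$

Both exponents are negative, so the sum is bounded. ∎

A search over levels removes the need to know $\lambda$ or $N$.

**THEOREM 1.** *Let $\alpha>1$, let $X\subset\mathbb R^n$ be compact and let $\varepsilon\le\varepsilon_0$. There is a deterministic algorithm which, for every $f$ satisfying (1) and every $N\ge1$, reaches $U(P)\le U_N+\varepsilon$ within*

$$O\big(N\varepsilon^{\frac n2+\frac1{2n}-\alpha n}\big)$$

*evaluations.*

*Proof.* Evaluate $f$ at a point $x_1$. For $M=1,2,4,\dots$, perform the following round.

Start with $a=f(x_1)$ and $b=a+1$. While $b-a>\varepsilon$, put $t=(b-a)/3$ and $t'=\min\{t,\varepsilon_0\}$, and run $TEST(a+t,t')$ with a budget of $C_*MK(t')$ evaluations. If it succeeds within the budget, replace $b$ by $a+2t$. Otherwise replace $a$ by $a+t$.

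Let $P$ be the set of all points evaluated so far. The inequalities $a\le U_M$ and $U(P)\le b$ hold initially and, by Proposition 2, are preserved. The round therefore ends with $U(P)\le U_M+\varepsilon$.

The values of $t$ decrease geometrically and exceed $\varepsilon/3$, so the round costs $O(MK(\varepsilon))$. The rounds up to the first $M\ge N$ cost $O(NK(\varepsilon))$ in all, and $U_M\le U_N$. ∎

## 4. Hyperrectangles

In a ball, the set $Z$ may follow the curved boundary, where it has to be covered from one side only. In a hyperrectangle, a reflection lets us assume that $Z$ is covered from all sides. The shell bound can then be improved on average.

**PROPOSITION 3.** *Let $n\ge2$, $0<h\le1/2$, and let $Z$ be compact with $\operatorname{diam}Z\le2$. Suppose that $N$ balls $B(c_j,r_j)$, with $r_j\le2$, satisfy (9) and cover all points within distance $3h$ of $Z$. Put $S_j=Z\cap B(c_j,r_j+3h)$. Then, for $s\ge\sqrt h$,*

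$$\Big|\bigcup_{j:\ \operatorname{diam}S_j\le s}S_j\Big|\le C_n\,Nh^{3/2}s^{n-2}\ln^2(1/h).$$

The proof is in the appendix.

**THEOREM 2.** *If $\alpha>1$, $n\ge2$ and $X$ is a hyperrectangle, then Theorem 1 holds with*

$$O\big(N\varepsilon^{\frac n2+\frac1{2n-2}-\alpha n}\ln^2(1/\varepsilon)\big)$$

*evaluations.*

*Proof.* Use setting (II). The proofs of Proposition 2 and Theorem 1 apply unchanged once (10) is established.

Write $X=\prod_i[a_i,b_i]$. Each ball $B_j$ has $3^n$ images, obtained by keeping each coordinate or reflecting it in $a_i$ or $b_i$. These images cover the concentric hyperrectangle three times as large as $X$. By the choice of $k_0$, they cover all points within distance $3h$ of $Z$.

A reflected centre is at least as far from each $x_Q\in X$ as the original centre. Thus (8), and with it (9), holds for all images. Also $r_j\le2$ by (8). Apply Proposition 3 to the $3^nN$ images. Since $h>\varepsilon$ and $v=\eta^{3/2}s^{n-2}\ln^2(1/\varepsilon)$, we obtain (10). ∎

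## 5. Lower Bounds

In this section an algorithm may be randomized, and it may be told $\varepsilon$, $N$ and $f^*$. We construct functions whose best evaluation points are hidden in narrow wells. An algorithm must either locate many wells or cover a thin layer by very small balls.

### 5.1. A family of test functions

Let $\eta>0$ be small and let $\Lambda\ge1$ be a constant. The construction uses:

- a closed set $D\subset X$, with distance function $d=\operatorname{dist}(\cdot,D)$;
- a point $x_0\in X$ and a finite, possibly empty, set $\mathcal A\subset X$, with radii $r_a=\|a-x_0\|$;
- a set $\Omega\subset X\cap\{d<\eta/2\}$ that misses the balls $B(a,r_a+\eta)$, $a\in\mathcal A$;
- sets $H_1,\dots,H_J\subset X\cap\{d\ge1/2\}$ and *hidden centres* $c_j\in H_j$.

Let $d_0=1/10$ and $G_1(t)=\min\{d_0^{\beta-1}t,\ t^\beta\}$ for $t\ge0$. This function is increasing and concave and vanishes at 0, so $|G_1(t)-G_1(t')|\le|t-t'|^\beta$. For a constant $C_1$, define

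$$G(x)=\max\{C_1\eta,\ G_1((d(x)-\eta)_+)\},\qquad\varphi_j(x)=(d(c_j)+\Lambda\eta)^\beta-\|x-c_j\|^\beta,$$

$$g(x)=\min\Big\{\|x-x_0\|^\beta,\ \max\big\{G(x),\ \max_j\varphi_j(x),\ \max_{a\in\mathcal A}(r_a^\beta-\|x-a\|^\beta)\big\}\Big\}.$$

Then $f=-g$ satisfies (1), and $f^*=f(x_0)=0$.

**LEMMA 1.** *There are positive constants $C_1,C_2,c_0$ such that, with $r_0=(C_2\eta)^\alpha$, $\varepsilon=c_0\eta$ and $\eta$ small:*

*(i) $\varphi_j\le G$ outside $B(c_j,r_0)$.*

*(ii) For each $p\in X$, the ball $B(p,(g(p)+\varepsilon)^\alpha)$ has radius $O(\eta^\alpha)$, or misses $\Omega$, or lies in $B(c_j,d(c_j)+(\Lambda+1)\eta)$ for some $j$ with $\|p-c_j\|\le r_0$.*

*Proof.* (i) Put $d=d(x)$ and $u=\|x-c_j\|$. Then

$$\varphi_j(x)\le(d+\Lambda\eta+u)^\beta-u^\beta,$$

and the right-hand side decreases with $u$.

If $d\le d_0+\eta$, then $u\ge d_0$, so $\varphi_j(x)\le\beta d_0^{\beta-1}(d+\Lambda\eta)$. This is at most $d_0^{\beta-1}(d-\eta)$ when $d\ge(1+\Lambda)\eta/(1-\beta)$. Otherwise it is at most $C_1\eta$, for a suitable $C_1$.

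If $d>d_0+\eta$ and $u\ge r_0$, take $C_2=10(\Lambda+2)$. Since $\alpha>1$, we have $r_0\le\eta$ for small $\eta$, and

$$\varphi_j(x)\le(d+(\Lambda+1)\eta)^\beta-C_2\eta\le(d-\eta)^\beta.$$

(ii) Choose $c_0$ so that $(r^\beta+\varepsilon)^\alpha\le r+\eta/2$ for $0\le r\le\operatorname{diam}X+1$.

Suppose first that $g(p)\le G(p)$. If $G(p)=C_1\eta$, the radius is $O(\eta^\alpha)$. Otherwise $G(p)\le(d(p)-\eta)^\beta$, so the radius is at most $d(p)-\eta/2$ and the ball misses $\Omega$.

If $g(p)\le r_a^\beta-\|p-a\|^\beta$ for some $a$, then (2) places the ball in $B(a,r_a+\eta)$, which misses $\Omega$.

In the remaining case, $G(p)<g(p)\le\varphi_j(p)$ for some $j$. Then (i) and (2) give the third alternative. ∎

We shall arrange the following properties, for a number $v\gtrsim\eta^n$.

- **(A)** For every choice of hidden centres, $X$ is covered by $O(J)$ balls $B(c,g(c)^\alpha)$ with $c\in X$.
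- **(B)** $|\Omega|\gtrsim Jv$, and $|\Omega\cap B(c,d(c)+(\Lambda+1)\eta)|\lesssim v$ for all $c\in\bigcup_jH_j$.
- **(C)** $|H_j|\gtrsim v$, and the sets $H_j$ are at mutual distances $\gtrsim\eta$.

By (A), there is an $N=O(J)$ such that $U_N=f^*=0$ for every choice of hidden centres.

Say that $c_j$ is *found* once a point of $B(c_j,r_0)$ has been evaluated. Suppose that $m$ evaluations find $q$ centres and give $U(P)\le\varepsilon$. Their balls cover $\Omega$, so Lemma 1 and (B) imply

$$Jv\lesssim m\eta^{\alpha n}+qv.\tag{11}$$

**PROPOSITION 4.** *Under (A)–(C) there is a constant $c>0$ with the following property. For every algorithm, the hidden centres can be chosen so that, with probability at least $1/2$, the first $\lfloor cNv\eta^{-\alpha n}\rfloor$ evaluations leave $U(P)>\varepsilon$.*

*Proof.* We average over instances, as in Yao's principle [12]. By (C), each $H_j$ contains $T\asymp v\eta^{-\alpha n}$ *candidates*, chosen so that the balls of radius $r_0$ around all $JT$ candidates are disjoint. Draw each $c_j$ uniformly among its candidates, independently.

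By Lemma 1(i), an evaluation outside these balls gives no information. An evaluation inside one of them reveals at most whether that candidate was drawn.

Consider $m$ evaluations. At most $2m/T$ indices $j$ have more than $T/2$ of their candidates tested. As long as at most $T/2$ candidates of an index have been tested, a further test finds a new centre with conditional probability at most $2/T$. Hence $\mathbb Eq\le4m/T$.

The right-hand side of (11) therefore has expectation $O(m\eta^{\alpha n})$. If $m\le cNv\eta^{-\alpha n}$ with $c$ small, Markov's inequality shows that (11) has probability at most $1/2$. The same is then true for some fixed choice of the centres. ∎

### 5.2. The ball

Let $X=B(0,1)$, $D=\partial X$ and $\Lambda=8$. With $e_1,\dots,e_n$ the coordinate vectors, take

$$x_0=e_1,\qquad\mathcal A=\{e_1/4\}\cup\{(e_1\pm e_i)/4:\ 2\le i\le n\}.$$

For $a\in\mathcal A$,

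$$\|x-a\|^2-r_a^2=\|x\|^2-1+2\langle e_1-x,a\rangle.$$

Thus every ball $B(a,r_a)$ contains 0, and none contains $-e_1$. Together these balls contain $e_1$ and all unit vectors with $1-x_1\le|x_i|$ for some $i\ge2$. They therefore cover a fixed neighbourhood $\Sigma$ of $e_1$ in $\partial X$ and, by convexity, the segments from 0 to $\Sigma$.

Let $\Omega$ be the part of $X\cap\{d<\eta/2\}$ in a small fixed neighbourhood of $-e_1$. Put

$$\delta=5\eta^{1/n},\qquad s=\sqrt{\eta/\delta},\qquad v=\eta s^{n-1}\asymp\eta^{\frac n2+\frac1{2n}}.$$

Choose a maximal $s$-separated set $\omega_1,\dots,\omega_J$ in $\partial X\setminus\Sigma$, so that $J\asymp s^{1-n}$. With $\hat c=c/\|c\|$, define

$$H_j=\{c:\ \delta\le\|c\|\le2\delta,\ \|\hat c-\omega_j\|\le s/3\}.$$

These sets have volume $\asymp\delta^ns^{n-1}\asymp v$ and mutual distances at least $\delta s/3\gtrsim\eta$. This is (C).

For (A) and (B), use the identity

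$$\|x-c\|^2=(\|x\|-\|c\|)^2+\|x\|\,\|c\|\,\|\hat x-\hat c\|^2.\tag{12}$$

If $x\in X$ and $\|\hat x-\omega_j\|\le s$, it gives

$$\|x-c_j\|^2\le d(c_j)^2+8\eta\le(d(c_j)+8\eta)^2.$$

Furthermore, $\|x_0-c_j\|\ge d(c_j)+8\eta$. For $n\ge2$ this follows from (12), because $\delta/\eta\to\infty$. For $n=1$ it follows from $\|x_0-c_j\|=d(c_j)+2\|c_j\|$.

Hence $g(c_j)^\alpha\ge d(c_j)+8\eta$. As $g(a)^\alpha=r_a$, the balls at the hidden centres and at the points of $\mathcal A$ cover $X$. This is (A).

Finally, $|\Omega|\asymp\eta\asymp Jv$. If $x\in\Omega$, $c\in H_j$ and $\|x-c\|\le d(c)+9\eta$, then (12) gives $\|\hat x-\hat c\|\lesssim s$. The shell bound proves (B).

### 5.3. The hyperrectangle

Let $n\ge2$. After translation and scaling, $X\supset B(0,10)$. Take $\|x_0\|=8$ and $\mathcal A=\emptyset$.

Write $x=(\rho\cos\vartheta,\rho\sin\vartheta,w)$ with $w\in\mathbb R^{n-2}$, and put $\bar x=(\rho,w)$. Then

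$$\|x-c\|^2=\|\bar x-\bar c\|^2+2\rho_x\rho_c\big(1-\cos(\vartheta_x-\vartheta_c)\big).\tag{13}$$

For $n=2$, put $s=1$. For $n\ge3$, let $s$ satisfy $\sqrt\eta\le s\le1/100$ and $s^{n-2}\le\eta^{(n-3)/2}$. Let $0<\delta\le\min\{\eta/s^2,1/100\}$.

With $o_1=(1,0)$ and $o_2=(2,0)$ in the $(\rho,w)$ coordinates, define a band on a torus by

$$D=\{x:\ \|\bar x-o_2\|=1,\ \rho<2,\ \|w\|\le s\}.$$

Its points satisfy $\|\bar x-o_1\|\le\min\{2s,1/50\}$. Put $\Omega=\{d<\eta/2\}$, $J=\lceil\eta^{-1/2}\rceil$, $v=\eta^{3/2}s^{n-2}$ and

$$H_j=\{c:\ 2-\delta\le\rho_c\le2,\ \|w_c\|\le\delta s,\ |\vartheta_c-2\pi j/J|\le1/J\}.$$

**LEMMA 2.** *For a sufficiently large constant $\Lambda$, properties (A) and (B) hold.*

*Proof.* We have $|\Omega|\asymp\eta s^{n-2}\asymp Jv$. Let $x\in\Omega$ and $c\in H_j$. By rotational symmetry, $\|\bar x-\bar c\|\ge d(c)-\eta/2$. If $\|x-c\|\le d(c)+(\Lambda+1)\eta$, then (13) forces the angles to differ by $O(\sqrt\eta)$. This proves (B).

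For (A), note that $g(c_j)^\alpha\ge d(c_j)+\Lambda\eta$. Also, $g(c)^\alpha\ge d(c)-\eta$ whenever $\|c\|\le3$ and $d(c)\ge1/5$. We cover the points $x\in X$ in four groups, according to $\sigma=\|\bar x-o_1\|$.

*(a) $\sigma\ge1/4$.* Here $d(x)\ge1/5$. We have $g(x_0\pm e_i)=1$, and the unit balls at these $2n$ points cover $B(x_0,2/\sqrt n)$. At all other points of this group, $g\gtrsim1$. So $O(1)$ balls suffice.

*(b) $12s\le\sigma<1/4$.* Take a fixed finite set of unit vectors $e\in\mathbb R^{n-1}$ such that $\langle\bar x-o_1,e\rangle\ge\sigma/2$ always holds for one of them. Use the $O(J)$ centres with $\bar c=o_1+e/2$ and angles $2\pi j/J$. They have $d(c)\ge1/2-2s$. By (13), one of them satisfies

$$\|x-c\|^2\le\tfrac14-\tfrac\sigma4+O(\eta)\le(d(c)-\eta)^2.$$

*(c) $\sigma<\min\{12s,1/4\}$ and $\|\bar x-o_2\|\ge1+\Lambda_1\eta$,* for a constant $\Lambda_1$ chosen below. The ray from $o_2$ through $\bar x$ meets the axis $\rho=0$ at a point $c^*$ with $\|c^*\|\le\min\{32s,1\}$. Use as centres a $\sqrt\eta$-net of this part of the axis. It has $O((s/\sqrt\eta)^{n-2})=O(J)$ points.

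On the axis, the function

$$c\mapsto\|\bar c-\bar x\|+\|\bar x-o_2\|-\|\bar c-o_2\|$$

is non-negative, has bounded second derivatives, and vanishes at $c^*$. It is therefore $O(\eta)$ at the nearest net point $c$. Since $d(c)\ge\|\bar c-o_2\|-1$,

$$\|x-c\|\le d(c)-\Lambda_1\eta+O(\eta)\le d(c)-\eta$$

when $\Lambda_1$ is large enough.

*(d) $\sigma<\min\{12s,1/4\}$ and $\|\bar x-o_2\|<1+\Lambda_1\eta$.* Choose a hidden centre $c$ whose angle is within $O(\sqrt\eta)$ of that of $x$. Write $\bar c=o_2+(-t,w_c)$. For any point $y=(\rho,w)$, expansion gives

$$\|y-\bar c\|^2=(1-t)\|y-o_2\|^2-t+\|\bar c-o_2\|^2+t\|y-o_1\|^2-2\langle w,w_c\rangle.$$

If $\|y-o_1\|\le12s$, the last two terms are $O(\delta s^2)=O(\eta)$. Apply this to $y=\bar x$ and to the $(\rho,w)$ coordinates of a point of $D$ nearest to $c$. With (13), we get $\|x-c\|^2\le d(c)^2+O(\eta)$. Hence $x\in B(c,d(c)+\Lambda\eta)$ for a large constant $\Lambda$. ∎

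### 5.4. Optimality of the exponents

**THEOREM 3.** *Let $\alpha>1$. Let $X$ be a ball, with $n\ge1$ and $\gamma=\frac n2+\frac1{2n}$, or a hyperrectangle, with $n\ge2$ and $\gamma=\frac n2+\frac1{2n-2}$. There is a constant $c>0$ such that, for every sufficiently small $\varepsilon$, some $N$ has the following property. For every randomized algorithm there is a function satisfying (1), with $U_N=f^*=0$, for which the first $\lfloor cN\varepsilon^{\gamma-\alpha n}\rfloor$ evaluations leave $U(P)>f^*+\varepsilon$ with probability at least $1/2$.*

*Proof.* For the ball, apply Proposition 4 to the construction of Section 5.2.

For the hyperrectangle, take $s=\eta^{(n-2)/(2n-2)}$ and $\delta=\eta^{1/(n-1)}=\eta/s^2$. These values are admissible for small $\eta$, since $(n-2)^2\ge(n-1)(n-3)$. Then $v=\eta^\gamma$ and

$$|H_j|\asymp\delta(\delta s)^{n-2}/J\asymp v.$$

The sets $H_j$ are at mutual distances $\gtrsim\sqrt\eta$, so (C) holds. Lemma 2 and Proposition 4 complete the proof. ∎

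**COROLLARY 1.** *Let $\alpha$, $X$ and $\gamma$ be as in Theorem 3. Divide the number of evaluations needed to reach $U(P)\le f^*+\varepsilon$ by $N_{best}(\varepsilon/2)$. The smallest worst-case value of this ratio that an algorithm can achieve has order $\varepsilon^{\gamma-\alpha n}$ on a ball. On a hyperrectangle it has this order up to a factor $\ln^2(1/\varepsilon)$.*

*Proof.* For the upper bound, use Theorem 1 or 2 with tolerance $\varepsilon/2$ and $N=N_{best}(\varepsilon/2)$. For the lower bound, the functions of Theorem 3 have $N_{best}(\varepsilon/2)\le N$. ∎

If an incumbent within $\varepsilon/4$ of $f^*$ is available, running the algorithm with tolerance $\varepsilon/4$ proves that it is $\varepsilon$-optimal within the same order of cost.

### 5.5. Comparison with $HOL^n$ and Piyavskii's algorithm

After a bounded number of initial points, Piyavskii's algorithm evaluates $f$ at a maximizer of the current upper-bounding function. Algorithm $HOL^n$ [8] selects the hyperrectangle with the largest bound, cuts its longest edge into a fixed number of equal parts, and evaluates $f$ at the new centres. We credit both with the tightest bound $U(P)$ that their evaluations support.

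**PROPOSITION 5.** *Let $\alpha>1$, $n\ge3$, and let $X$ be a hyperrectangle. For every sufficiently small $\varepsilon$, there are $N$ and a function satisfying (1), with $U_N=f^*$, on which both algorithms need $\gtrsim N\varepsilon^{n/2-\alpha n}$ evaluations to reach $U(P)\le f^*+\varepsilon$.*

*Proof.* In Section 5.3, take $s=\eta^{(n-3)/(2n-4)}/100$, $\delta=\eta$ and any hidden centres. Then $v\asymp\eta^{n/2}$. By (11), it suffices to show that each algorithm finds only $O(1)$ hidden centres. Note that $g\gtrsim1$ on the balls $B(c_j,r_0)$.

At a new point $x$ of Piyavskii's algorithm, the upper-bounding function is at least $f^*=0$. Thus $\|x-p\|^\beta\ge g(p)$ for all earlier points $p$. Apart from the initial points, evaluations in the balls $B(c_j,r_0)$ are therefore separated by a constant, and there are $O(1)$ of them.

A hyperrectangle split by $HOL^n$ has bound at least $f^*$. If it has diameter $\ell$ and contains $x$, its bound is at most $f(x)+2(\ell/2)^\beta$. Hence $\ell\gtrsim1$ whenever it meets a ball $B(c_j,r_0)$. Diameters decrease geometrically with the depth in the branching tree [8, Proposition 2], so there are $O(1)$ such hyperrectangles. ∎

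## 6. Appendix

We prove Proposition 3, beginning with an elementary fact.

**LEMMA 3.** *Let $e,e'$ be unit vectors with $|\langle e,e'\rangle|\le1/2$, and let $0<a\le a'$. Let $E$ have diameter at most $t$, and suppose that every difference $\zeta$ of two of its points satisfies*

$$|\langle e,\zeta\rangle|\le a+\|\zeta\|/10,\qquad|\langle e',\zeta\rangle|\le a'+\|\zeta\|/10.$$

*Then $|E|\lesssim aa't^{n-2}$, and $E$ is a union of $O((1+t/a')^{n-2})$ sets of diameter $O(a')$.*

*Proof.* We may assume that $E$ is closed. Write $\zeta=\zeta_1+\zeta_2$, with $\zeta_1$ in the plane spanned by $e,e'$ and $\zeta_2$ orthogonal to it. Then

$$\|\zeta_1\|\le2\max\{|\langle e,\zeta\rangle|,|\langle e',\zeta\rangle|\}\le2a'+\|\zeta\|/5,$$

so $\|\zeta\|\lesssim a'+\|\zeta_2\|$. Dividing the orthogonal complement into cubes of side $a'$ gives the second assertion.

Each section of $E$ parallel to the plane has diameter $O(a')$, and each section parallel to $e$ has diameter at most $2a$. Fubini's theorem gives the first assertion. ∎

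*Proof of Proposition 3.* Let $\theta>0$ be a sufficiently small constant. The constants written $C$, and those in $O(\theta)$, are independent of $\theta$. Bounds on volumes and on numbers of pieces may depend on $\theta$.

**Reduction to one scale.** Call $z\in S_j$ *$t$-firm in $S_j$* if there are *witnesses* $y_1,y_2\in S_j$ with

$$t\le\|y_1-z\|\le\min\{\|y_2-z\|,\ \|y_1-y_2\|\}.\tag{14}$$

Among three points of $S_j$ at mutual distances at least $t$, an endpoint of a closest pair is $t$-firm. The points of $S_j$ that are not $t$-firm therefore lie in two balls of radius $t$.

Let $W(t)$ be the set of points that belong to some $S_j$ in which they are not $t$-firm. These sets increase with $t$, and $W(t)=Z$ for $t>2$. For $t>s$, the set $W(t)$ contains the union to be estimated. With $t_0=\sqrt h/\theta$, the shell bound gives

$$|W(t_0)|\lesssim Nh^{(n+1)/2}\le Nh^{3/2}s^{n-2}.$$

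By summing over $O(\ln(1/h))$ values $t=2^mt_0\le s$, it suffices to prove

$$|W(2t)\setminus W(t)|\lesssim Nh^{3/2}t^{n-2}\ln(1/h)\qquad(t_0\le t\le2).$$

The set on the left is a union of $O(N)$ sets $E$ with three properties: $E\subset S_i$ for some $i$; $\operatorname{diam}E\le\theta t$; and each point of $E$ is $t$-firm in every $S_j$ containing it. Fix a non-empty such set. We show that

$$|E|\lesssim h^{3/2}t^{n-2}\ln(1/h).\tag{15}$$

**A second ball at each point.** Note that $h\le\sqrt h\le\theta t$. If $S_j$ meets $E$, then $\operatorname{diam}S_j\ge t$, so $r_j\ge t/3$. For these indices put

$$\pi_j(x)=\frac{r_j^2-\|x-c_j\|^2}{2r_j}.$$

By (9) and the definition of $S_j$,

$$\pi_j\le h\ \text{ on }Z,\qquad\pi_j\ge-4h\ \text{ and }\ \|\nabla\pi_j\|=1+O(\theta)\ \text{ on }S_j.\tag{16}$$

Let $\nu=-\nabla\pi_i$. There is a unit vector $e$ with $\nu=e+O(\theta)$ on the convex hull of $E$. For $z,z'\in E$ and $\zeta=z'-z$, it follows that

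$$|\langle e,\zeta\rangle|\le5h+C\theta\|\zeta\|.\tag{17}$$

For each $z\in E$, choose $j=j(z)$ such that $B(c_j,r_j)$ contains $z+3h\hat\nu$, where $\hat\nu=\nu(z)/\|\nu(z)\|$. Then $z\in S_j$. Concavity of $\pi_j$ and (16) give $\langle\nabla\pi_j(z),\hat\nu\rangle\ge-1/3$. Write

$$\nabla\pi_j(z)=a\nu(z)+\tau,\qquad\tau\perp\nu(z).$$

Then $|a|\le2$. Moreover, $\|\tau\|<1/10$ implies $0.9\le a\le1.1$. The quadratic function $q=\pi_j+a\pi_i$ satisfies

$$q(x)=q(z)+\langle\tau,x-z\rangle-b\|x-z\|^2,\qquad b=\frac1{2r_j}+\frac a{2r_i},\tag{18}$$

where $|q(z)|\le12h$ and $|b|\le5/t$. Also $q\le9h$ on $S_i$.

If $\|\tau\|\ge1/10$, put $\ell(z)=t$. Otherwise $b\ge1/4$, and we put

$$\ell(z)=\min\{t,\ \max\{\sqrt h,\ \|\tau\|/b\}\}.$$

For $\ell=2^m\sqrt h\le t$, let $E_\ell=\{z\in E:\ \ell\le\ell(z)<2\ell\}$.

**Claim 1.** *A subset of $E_\ell$ of diameter at most $\theta\ell$ has volume $O(h^2\ell^{n-3})$.*

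For $\ell=\sqrt h$ this is the shell bound. For larger $\ell$, the definition of $\ell(z)$ gives $\max\{1,|b|\}\,\ell\le C\|\tau\|$.

Let $z,z'$ belong to the subset and put $\zeta=z'-z$. From (18) and $q(z')\le9h$,

$$\langle\tau/\|\tau\|,\zeta\rangle\le Ch/\ell+C\theta\|\zeta\|.$$

Divide the subset into $O(1)$ classes, in each of which $\tau/\|\tau\|$ is within $\theta$ of a fixed unit vector $e'$. Then $\langle e,e'\rangle=O(\theta)$. Applying the last inequality at both $z$ and $z'$ in one class gives

$$|\langle e',\zeta\rangle|\le Ch/\ell+C\theta\|\zeta\|.$$

By (17) and Lemma 3, each class has volume $O(h\cdot(h/\ell)\cdot\ell^{n-2})$. This proves Claim 1.

**Claim 2.** *$E_\ell$ is a union of $O((t/\ell)^{n-2}\ln(1/h))$ sets of diameter at most $\theta\ell$.*

This is clear if $\ell>\theta t$, so assume $\ell\le\theta t$. For $z\in E_\ell$ we then have $\|\tau\|<1/10$, $\|\tau\|\le2b\ell$ and $h\le4b\ell^2$.

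Use $-a\pi_i=\pi_j-q$ together with (16) and (18). Whenever $\|x-z\|\ge\ell$, we obtain

$$-\pi_i(x)\le\frac ba\|x-z\|^2\Big(1+\frac{C\ell}{\|x-z\|}\Big)\qquad(x\in Z),\tag{19}$$

$$-\pi_i(x)\ge\frac ba\|x-z\|^2\Big(1-\frac{C\ell}{\|x-z\|}\Big)\qquad(x\in S_{j(z)}).\tag{20}$$

Choose witnesses $y_1,y_2$ for $z$ in $S_{j(z)}$. Choose $\varrho=2^mt$, with $m\ge0$, so that $\varrho\le\|y_1-z\|<2\varrho$. Put

$$u_k(z)=\varrho\,\frac{y_k-z}{\|y_k-z\|^2}\qquad(k=1,2).$$

By (14), $\|u_k\|\le1$ and $\|y_2-z\|\le2\|y_1-y_2\|$. Hence

$$\|u_1-u_2\|=\frac{\varrho\,\|y_1-y_2\|}{\|y_1-z\|\,\|y_2-z\|}\ge\frac14.$$

Divide $E_\ell$ into $O(\ln(1/h))$ classes, in each of which $\varrho$ is constant and $u_1,u_2$ vary by at most $\theta$. Fix a class. Let $e'$ be the unit vector in the direction of $u_1-u_2$ at one of its points.

At that point $z$, expanding $|\pi_j(y_k)-\pi_j(z)|\le5h$ gives

$$\Big|\langle\nabla\pi_j(z),u_k\rangle-\frac\varrho{2r_j}\Big|\le\frac{5h}\varrho\qquad(k=1,2).$$

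Thus $\langle a\nu(z)+\tau,e'\rangle=O(\theta)$, and so $|\langle e,e'\rangle|\le1/9+O(\theta)\le1/2$.

Now let $z,z'$ be any two points of the class and put $\zeta=z'-z$. Let $y$ be a witness of $z$ and $y'$ a witness of $z'$, with associated vectors $u$ and $u'$. All four distances from $y,y'$ to $z,z'$ are at least $\varrho/2$.

At $x=y$, compare (20) for $z$ with (19) for $z'$. At $x=y'$, compare (20) for $z'$ with (19) for $z$. When the two inequalities are multiplied, the factors $b/a$ cancel, leaving

$$\frac{\|y-z\|\,\|y'-z'\|}{\|y-z'\|\,\|y'-z\|}\le1+\frac{C\ell}\varrho.$$

By Taylor's formula, the logarithm of the left-hand side differs from $\langle u-u',\zeta\rangle/\varrho$ by at most $C\|\zeta\|^2/\varrho^2$. Since $\|\zeta\|\le\theta\varrho$,

$$\langle u-u',\zeta\rangle\le C\ell+C\theta\|\zeta\|.$$

Take first $(u,u')=(u_1(z),u_2(z'))$ and then $(u,u')=(u_2(z),u_1(z'))$. This yields

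$$|\langle e',\zeta\rangle|\le C\ell+C\theta\|\zeta\|.$$

By (17) and Lemma 3, the class is a union of $O((t/\ell)^{n-2})$ sets of diameter $O(\ell)$. Each of these splits into $O(1)$ sets of diameter at most $\theta\ell$. This proves Claim 2.

Together, the two claims give $|E_\ell|\lesssim h^2t^{n-2}\ell^{-1}\ln(1/h)$. Summing over $\ell=2^m\sqrt h$ proves (15), and with it the proposition. ∎
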